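# Trajectory Privacy with Logarithmic Leakage under Planar Gaussian Mobility through Multi-user Cooperative Prefetching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of a location-based service who finds his answer in a shared cache can stay silent or spend the query elsewhere. We determine what this choice is worth over a whole trajectory. We consider $N$ users following independent driftless Gaussian random walks in the plane, with step deviation $\sigma$. Each may add one query per slot to a public cache that never expires, and must have a cached point within distance $Q$ in every slot. Over $T$ slots, staying silent on cache hits leaks $\Omega(T/\ln T)$ of mutual information about the trajectories. We prove that the minimum leakage is $\Theta(\ln T)$ for every fixed $N$ and every fixed $Q>0$, however small. A causal multiscale prefetching scheme attains this order. As $Q/\sigma\to0$, the coefficient of $\ln T$ has a sharp threshold at
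$$N^*\sim\frac{8\pi}{3\sqrt3}\Big(\frac\sigma Q\Big)^2\ln\frac\sigma Q$$
users. A constant factor below $N^*$, the coefficient is exponentially large in a power of $\sigma/Q$, even with a trusted coordinator who knows the future. A constant factor above $N^*$, it tends to zero. We find the exponent on both sides.

**Index Terms.** Trajectory privacy, multi-user cooperative caching, service flexibility, mutual information, random walk.

## 1 Introduction

Location-based services (LBSs) answer a query with the points of interest near the queried location. A user who relies on such a service while moving hands the platform a running record of his whereabouts. Defences for whole traces have been built on Bayesian games [2], differential privacy [3], mutual information [4] and private information retrieval [5].

Caching offers a different defence. In [6], users share their answers and contact the platform only on a cache miss. Prefetching for privacy is proposed in [7], and [8] selects dummy locations that also improve the cache. Hong and Duan [1] add *service flexibility*: a user accepts any answer obtained within a given distance of his location. They show that a user with a cache hit still gains by querying. In their model every user acts once. For moving users the same choice returns in every slot.

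**Question 1.** *Over a long trajectory, how much does querying on cache hits gain over hiding?*

The plane is a borderline case. By time $\tau$ the queries can cover an area of order $\tau$, and a random walker's location is spread over an area of the same order. A region prefetched on a fixed schedule therefore misses him with probability bounded away from zero. The queries must follow him, and following him leaks information.

The closest quantitative result we know is due to Benjamini, Kozma, Yadin and Yehudayoff [9]. They show that the set visited by a $T$-step planar simple random walk has entropy $\Theta(T/\ln^2T)$. Our problem allows a superset of the visited set, but it must be built online at a fixed rate, and its entire history is observed. Rate-limited prefetching ahead of an adversarial walker, with no privacy objective, is studied in [10].

Hong and Duan also show that their scheme approaches optimal privacy as the population grows, without locating the population size at which this happens.

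**Question 2.** *How many moving users must cooperate before the leakage becomes small?*

We answer both questions for independent driftless Gaussian walks, a common flexibility $Q$, one query per user and slot, and a cache that does not expire. Our main results are as follows.

- *A logarithmic law (Theorem 1).* The minimum leakage over $T$ slots is $\Theta(\ln T)$ for all fixed $N$ and $Q$. Hiding leaks $\Omega(T/\ln T)$, and so does every scheme whose queries stay within a fixed distance of their senders.

- *A sharp cooperation threshold (Theorem 2).* We determine the exponent of the coefficient of $\ln T$ as $Q/\sigma\to0$, for every finite limit of $N/N^*$. The lower bounds allow a trusted third party with full foresight. The upper bounds need only public communication.

- *Protection in the distance metric of [1] (Theorem 3).* In the long run, hiding retains a vanishing fraction of the adversary's prior localization error. Our scheme retains a positive fraction, and above the threshold this fraction tends to one as $Q/\sigma\to0$.

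- *Other location sets (Section 6).* For reflected walks started near the centre of a square of side $\ell$, the lifetime leakage falls from $\Omega(\ell^2)$ under hiding to $\Theta(\ln\ell)$. The minimum leakage is bounded on the line and at least linear in dimension three or more.

Several ingredients are borrowed. Lemma 1 applies the hard-distortion bound of [11] block by block. Lemma 2 is the classical range estimate [12], and Proposition 1 parallels the lower bound in [9]. Lemma 3 rests on Kershner's covering theorem [13]. Our priority rule is rate-monotonic scheduling [14]. The area $\tau\ln N$ explored by many walkers, which underlies the threshold, appears in [15].

Section 2 gives the model. Section 3 states the lower bounds, and Section 4 constructs the scheme. Section 5 combines them into the main theorems. Section 6 treats other location sets, and Section 7 concludes. All proofs are in the appendices.

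## 2 System Model and Problem Formulation

### 2.1 Moving Users with a Crowdsourced Cache

In slot $\tau=1,2,\dots$, user $i\in\{1,\dots,N\}$ is located at
$$X_i(\tau)=X_i(0)+\xi_i(1)+\dots+\xi_i(\tau)\in\mathbb R^2 .$$
The steps are independent with law $\mathcal N(0,\sigma^2I)$. The initial locations are independent of the steps and have any joint law with bounded support. We choose units so that $\sigma=1$.

**Definition 1 (Query scheme).** In each slot the users take turns in the order $1,\dots,N$. In his turn a user may issue one query, which is a point of the plane, and may post a public note. He decides using his own trajectory so far, private randomness, and all earlier queries and notes. Queries remain in the cache forever. Almost surely, after user $i$'s turn in slot $\tau$, the cache must contain a point within Euclidean distance $Q$ of $X_i(\tau)$.

**Definition 2 (Hiding and reach).** A scheme is *hiding* if a user queries only when the cache does not already serve him. It has *reach* $\rho$ if every query lies within distance $\rho$ of its sender's current location.

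Every hiding scheme has reach $Q$. Two parameters will govern the results:
$$k=\frac{3\sqrt3}{2}\,\frac{Q^2}{\sigma^2},\qquad \kappa=\frac{Nk}{2\pi}.$$
Here $k$ is the area of a regular hexagon inscribed in a service disc.

### 2.2 The Adversary and the Privacy Measures

The adversary knows the scheme. It observes the record $Y^T$ of all queries and notes up to slot $T$, together with their senders and times. Let $X^T$ denote all trajectories up to slot $T$. The *leakage* is
$$L(T)=I(X^T;Y^T),$$
and $L^*(T)$ is its infimum over query schemes. We write
$$\lambda_-=\liminf_{T\to\infty}\frac{L^*(T)}{\ln T},\qquad \lambda_+=\limsup_{T\to\infty}\frac{L^*(T)}{\ln T}.$$

We also use the privacy gain of [1], against an adversary who sees even the future record:
$$e_i(\tau)=\inf_{\hat x}\mathbb E\,|X_i(\tau)-\hat x(Y^\infty)| .$$
With no observations, the error would be $e_i^0(\tau)\sim\sqrt{\pi\tau/2}$.

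Below, $c$ and $C$ are positive constants that may change between occurrences. They depend only on the parameters shown as subscripts. Constants hidden in asymptotics in time may depend on the whole model. We write $B(x,r)$ for the closed disc with centre $x$ and radius $r$.

## 3 Limits of Trajectory Privacy against the Adversary

The bounds in this section hold for any joint law of trajectories and record that respects the query budget and the service constraint. They therefore cover a trusted coordinator who knows all trajectories in advance.

### 3.1 Leakage of a Block of Steps

A *block* consists of the steps of one user $i$ in a time interval $(u,u']\subseteq(0,T]$.

**Lemma 1.** Fix disjoint blocks. For each block $b$, let $\Gamma_b$ be a set of step sequences that is determined by $Y^T$ and the starting point $X_i(u)$, and that almost surely contains the true steps. Let $\varphi_b$ be the probability that fresh Gaussian steps fall in $\Gamma_b$. Then
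$$L(T)\ge\sum_b\mathbb E(1-\varphi_b).$$

**Lemma 2.** Let $S_0,S_1,\dots$ be a standard planar Gaussian walk from any starting point.

1. For a unit square $\Delta$ and a set $\mathcal I$ of at most $m$ consecutive times,
$$\mathbb P(S_l\in\Delta\text{ for some }l\in\mathcal I)\ge \frac{c}{\ln 2m}\sum_{l\in\mathcal I}\mathbb P(S_l\in\Delta).$$
2. The expected number of unit grid squares visited by $S_0,\dots,S_{m-1}$ lies between $cm/\ln2m$ and $Cm/\ln2m$.

### 3.2 The Cost of Hiding

**Proposition 1.** Every scheme of fixed finite reach, and in particular every hiding scheme, has $L(T)=\Omega(T/\ln T)$.

A substantial improvement therefore requires dummy queries at growing distances from their senders.

### 3.3 Lower Bounds for All Schemes

Given a set of queries, call a square *$\eta$-dense* if all but a fraction $\eta$ of its area lies within distance $Q$ of them.

**Lemma 3.** For each $\varepsilon>0$ there are $\eta,r_0>0$, depending only on $\varepsilon$, with the following property. If $r\ge r_0Q$, then any $n$ queries make at most $(1+\varepsilon)kn/r^2$ squares of the grid of side $r$ $\eta$-dense.

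**Proposition 2.** Let $0<\varepsilon\le1/10$.

1. For all $N$ and $Q$, we have $\lambda_-\ge c_\varepsilon Ne^{-(1+4\varepsilon)\kappa}$.
2. Put $\Lambda=c_\varepsilon k^{-1}e^{-(1+5\varepsilon)\kappa}$. If $\Lambda\ge C_\varepsilon$, then $\lambda_-\ge c_\varepsilon\kappa e^{\Lambda}$.

The first bound counts the users who leave the largest region that the group can afford to prefetch. The second applies when there are many such users. The cache must then follow their paths so tightly that it reveals them in fine detail.

## 4 Multiscale Prefetching Query Scheme

When $k$ is small, a user cannot cover a disc around himself before he leaves it. He can, however, cover a small fraction of it, evenly spread. We let him do so at many scales at once, so that the fractions add up to one by the time he reaches any given point. Recurrence makes this affordable, because he mostly returns to places where the work is done. Once the coarser scales have filled his surroundings, the finer scales have nothing to do and reveal nothing.

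### 4.1 The Query Plan

Partition the plane into regular hexagonal *cells* of circumradius $Q$ and area $k$. To query a cell means to query its centre, which serves the whole cell. The scheme has a real parameter $a\ge6$ and an integer parameter $R\ge3$.

We first define a *plan*, which assigns at most one cell to each turn. Slots are divided according to their residue modulo $R$:

- Residue 0 is reserved for *repair*, and nothing is planned there.
- Residues 1 and 2 belong to the odd and even numbered *trackers*, respectively.
- The other $R-3$ residues belong to the *spiral*, which plans cells in order of the distance of their centres from the origin.

**Definition 3 (Tracker $n$).** Let $t=4^n$ and $D=2\lfloor n/4\rfloor$. The tracker works during $(3t/4,4t]$, so trackers of equal parity do not overlap. It groups the lattice of cells into $n\times n$ *tiles* of $P=n^2$ cells.

A tile is *full* once each of its cells has been planned by the spiral or by this tracker. A *visit* to a tile that is not full plans its first cell not yet so planned.

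For each *level* $j=2,\dots,D$, put
$$s_j=4^{-j}t,\qquad r_j=\sqrt{s_j}.$$
The level-$j$ *squares* form the dyadic grid of side $r_j$. The level-$j$ *periods* are the intervals $(u,u+s_j]$ with $s_j\mid u$ and $t-4s_j\le u<4t$. The tracker follows three rules.

- **Rule 1 (Jobs).** Each level-$j$ square $S$ defines a *job* $(j,S)$. Its *zone* consists of the tiles meeting the disc of radius $ar_j$ about the centre of $S$. The job is *finished* once every tile of its zone is full or has received $\lceil4P/j\rceil$ visits from this job.
- **Rule 2 (Opening).** At the start $u$ of each level-$j$ period, each user $i$ *opens* the job $(j,S)$ with $X_i(u)\in S$ for that period. If the job is unfinished at the end of slot $u$, he announces it in a note in slot $u$. Progress on a job is kept between periods.
- **Rule 3 (Priority).** Each turn of the tracker goes to an open unfinished job of the largest level. That job visits a tile that keeps it unfinished. Ties are broken by fixed orders. If no such job exists, nothing is planned.

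The plan through slot $u$ depends only on notes from earlier slots, so every user can compute it. A single user running the scheme alone needs no notes.

Trackers are run for $n\ge n_0$, where $n_0$ is sufficiently large in terms of all the parameters. In particular, tiles have diameter at most $r_D$, we have $s_D\ge2R$, and all initial locations lie in $B(0,\sqrt t)$.

### 4.2 From the Plan to the Actual Queries

The *backlog* is the set of cells that were planned for earlier turns and have not been queried. In each turn, the user proceeds as follows.

- If his own cell has not been queried, he queries it. We call this an *override*.
- Otherwise, in a repair slot, he queries the first cell of the backlog, if there is one.
- Otherwise, he issues the planned query, if there is one.

The service constraint and the query budget thus hold on every trajectory.

### 4.3 Entropy of the Record

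Fix tracker $n$ and put $w=Nk/(2R)$. A user becomes *active* when he first opens a job whose zone has not been entirely planned by the spiral. Let $M_n$ be the number of users who become active.

Say that an even $J\in[4,D]$ *suffices* if the following holds for every user $i$ and every integer $\tau\in[t-s_J,4t]$: all tiles meeting $B(X_i(\tau),(a+1)r_J/2)$ are full by the end of slot $\tau-1$.

**Lemma 4.** There is an absolute constant $a_0\ge 6$ such that the following holds for $a\ge a_0$. For $1\le m\le N$, put
$$J_0(m)=C_a\Big(1+\frac mw\ln\Big(2+\frac Nw\Big)\Big),$$
where $C_a\ge4$ is sufficiently large. For every even $J\in[J_0(m),D]$,
$$\mathbb P(M_n\le m\text{ and }J\text{ does not suffice})\le Ne^{-aJ/100}.$$

The depth $J_0(m)$ does not depend on $n$. Each tracker therefore depends on the trajectories only through a description of bounded entropy.

**Proposition 3.** Let $q\ge4$ and $a=\max(a_0,300q)$. There are discrete random variables $V$ and $W_n$, $n\ge n_0$, with the following properties.

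1. $Y^T$ is a function of $V$ and of the $W_n$ with $3\cdot4^{n-1}\le T$. Moreover, $H(V)<\infty$.
2. $W_n$ is a function of the trajectories during $[3t/4,4t]$ and is constant on $\{M_n=0\}$.
3. With $\beta=C_q\big(1+w^{-1}\ln(2+N/w)\big)$,
$$H(W_n)\le C_q\,N^{3/q}\;\mathbb P(M_n\ge1)^{1-3/q}\;\mathbb E\,e^{\beta M_n}.\tag{1}$$

## 5 Evaluation of the Prefetching Scheme

### 5.1 Order-optimal Leakage for Any Number of Users

**Theorem 1.** In the model of Section 2, for every $N\ge1$ and $Q>0$,
$$0<\lambda_-\le\lambda_+\le N\exp\Big(C\big(1+k^{-1}\ln(2+k^{-1})\big)\Big).$$
Hence $L^*(T)=\Theta(\ln T)$. The upper bound is attained by a deterministic scheme that posts no notes and does not know $T$.

Together with Proposition 1, this answers Question 1. Querying on cache hits reduces the leakage from nearly linear to logarithmic.

### 5.2 Sharp Threshold in the Number of Users

**Theorem 2.** In the model of Section 2, let
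$$N^*=\frac{2\pi}{k}\ln\frac1k .$$
Suppose that $k\to0$ and $N/N^*\to\gamma\in[0,\infty)$. Then
$$\ln(1+\lambda_\pm)=k^{\gamma-1+o(1)}.$$
In particular,
$$\lambda_\pm=\begin{cases}\exp\big(k^{-(1-\gamma)+o(1)}\big),&\gamma<1,\\[2pt] k^{\gamma-1+o(1)},&\gamma>1.\end{cases}$$

This answers Question 2. The coefficients $\lambda_\pm$ measure the leakage of the entire population, so adding users can reduce the total leakage drastically. The case $\gamma=0$ includes a single user. It shows that the exponent $k^{-1+o(1)}$ in Theorem 1 cannot be improved.

### 5.3 The Adversary's Inference Error

**Theorem 3.** In the model of Section 2, the following hold for every user $i$.

1. Under every hiding scheme, $e_i(\tau)/e_i^0(\tau)\to0$ as $\tau\to\infty$.
2. Under the scheme of Theorem 1, $\liminf_{\tau\to\infty}e_i(\tau)/e_i^0(\tau)>0$.
3. In the regime of Theorem 2 with $\gamma>1$, the scheme of Section 4 with suitable fixed $a$ and $R$ has $\liminf_{\tau\to\infty}e_i(\tau)/e_i^0(\tau)\to1$ as $k\to0$.

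## 6 Extension to Other Location Sets

A bounded square, as in [1], is modelled by reflection. Let $F$ fold the plane coordinatewise onto $[-\ell/2,\ell/2]^2$, and place user $i$ at $F(X_i(\tau))$. The *lifetime leakage* is $\sup_TL(T)$.

**Corollary 1.** Fix $N$, $Q$ and the initial law, and let $\ell\to\infty$. The minimum lifetime leakage is $\Theta(\ln\ell)$. Every scheme of fixed reach has lifetime leakage $\Omega(\ell^2)$.

The logarithmic law is specific to two dimensions.

**Proposition 4.** Consider the model of Section 2 in $\mathbb R^d$, with fixed $N$ and $Q$. Then $L^*(T)=O(1)$ for $d=1$, and $L^*(T)=\Omega(T)$ for $d\ge3$.

## 7 Conclusion

For driftless Gaussian mobility in the plane, spending cache hits on prefetching reduces trajectory leakage to $\Theta(\ln T)$ while serving every request on time. For small flexibility, a sharp threshold in the number of cooperating users determines whether the coefficient is small.

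The statements are asymptotic, with $T\to\infty$ taken before $k\to0$, and we have not optimized the additive constants. Below the threshold the coefficient is necessarily enormous. We do not treat drift, heterogeneous flexibilities or expiring cache entries. The guarantees are averages over the mobility model and do not assert differential privacy.

## Appendix A: Proofs of Lemmas 1 and 2 and Proposition 1

*Lemma 1.* Reveal the initial locations, and then the steps user by user in time order. Let $U_b$ be the steps of block $b$, and let $\mathcal F_b$ be everything revealed before them. The chain rule gives
$$L(T)\ge\sum_bI(U_b;Y^T\mid\mathcal F_b).$$
Since $U_b$ is independent of $\mathcal F_b$, each term is the expected relative entropy of the law of $U_b$ given $(Y^T,\mathcal F_b)$ with respect to its Gaussian law. The conditional law is carried by $\Gamma_b$. By Jensen's inequality, its relative entropy is at least $-\ln\varphi_b\ge1-\varphi_b$. ∎

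*Lemma 2.* From any point of $\Delta$, the probability of being in $\Delta$ after $l\ge0$ steps lies between $c/(l+1)$ and $C/(l+1)$. Hence $m$ consecutive times beginning with a visit contain between $c\ln2m$ and $C\ln2m$ visits on average.

Applying the upper estimate at the first visit in $\mathcal I$ proves part 1. Summing part 1 over squares gives the lower bound in part 2. For the upper bound, the walk makes $2m$ visits in total before time $2m$. Each square first visited before time $m$ receives at least $c\ln2m$ of them on average. ∎

*Proposition 1.* Use single steps as blocks. If user $i$ queries in slot $\tau$, his step lies in a disc of radius $\rho$ determined by the query and $X_i(\tau-1)$. Such a disc has Gaussian measure at most $1-e^{-\rho^2/2}$. By Lemma 1,
$$L(T)\ge e^{-\rho^2/2}\,\mathbb E[\text{number of queries up to }T].$$
One service disc meets at most $C(1+Q)^2$ unit squares, and the discs must meet every square that user 1 visits in slots $1,\dots,T$. Lemma 2 completes the proof. ∎

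## Appendix B: Proof of Lemma 3

Kershner's theorem [13] states that the least number of unit discs covering a square of side $x$ is $(1+o(1))x^2/(3\sqrt3/2)$ as $x\to\infty$.

Take a small $\delta\in(0,1)$ and put $\eta=\delta^3$. Let $S$ be an $\eta$-dense square of side $r$, and let $S'$ be the concentric square of side $r-4Q$. Among the points of $S'$ farther than $(1+\delta)Q$ from all queries, choose a maximal $2\delta Q$-separated set $E$.

The open discs of radius $\delta Q$ about the points of $E$ are disjoint, lie in $S$, and are unserved. Therefore
$$|E|\le\frac{\eta r^2}{\pi\delta^2Q^2}\le\frac{\delta r^2}{k}.$$
The discs of radius $(1+\delta)Q$ about $E$ and about the queries interior to $S$ cover $S'$. For large $r/Q$, Kershner's theorem shows that the interior of $S$ contains at least $(1-C\delta)r^2/k$ queries. Choose $\delta$ small in terms of $\varepsilon$ and sum over the dense squares. ∎

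## Appendix C: Proof of Proposition 2

Take $\eta,r_0$ from Lemma 3 and an integer $r\ge r_0Q$. Consider the cache at a time $t$, which holds at most $Nt$ queries. We use two facts.

- **(F1)** The dense squares of side $r$ have total area at most $(1+\varepsilon)2\pi\kappa t$.
- **(F2)** A fresh walk started in a non-dense square is unserved by this cache after $r^2$ steps with probability at least $\eta'=\eta/(2\pi e)$.

Fact (F1) is Lemma 3. Fact (F2) holds because the density of the endpoint is at least $1/(2\pi er^2)$ throughout the starting square.

### C.1 The first bound

Fix $r$ and put $g=\lceil1/\varepsilon\rceil$. For each power $t=g^n\le T$ with $n\geq1$ and each user, take the block $(t/g,t]$. Let $\Gamma_b$ consist of the step sequences that keep him within $Q$ of the cache at time $t$.

Fix the record and the starting point, and run a fresh walk. Inspect it at the times $t-lr^2$ for $1\le l\le m=\lfloor\varepsilon t/r^2\rfloor$. At each of these times, its variance per coordinate is at least $(1-2\varepsilon)t$.

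A planar Gaussian with variance $s$ per coordinate gives a set of area $A$ probability at most $1-e^{-A/(2\pi s)}$. By (F1), each inspection finds the walk in a non-dense square with probability at least
$$\exp\Big(-\kappa\frac{1+\varepsilon}{1-2\varepsilon}\Big)\ge p:=e^{-(1+4\varepsilon)\kappa}.$$
The number of such inspections is at most $m$ and has mean at least $pm$. It is therefore at least $pm/2$ with probability at least $p/2$.

By (F2) and the Markov property, the probability of having that many such inspections and always being served is at most $(1-\eta')^{pm/2}$. Thus $1-\varphi_b\ge p/3$ for large $t$, uniformly in the record and the starting point. Lemma 1 gives $\lambda_-\ge Np/(3\ln g)$.

### C.2 The second bound

Fix a power $m$ of 4 with $m\ge C_\varepsilon$. For each large $t=4^n\le T$, put $r=\sqrt{t/m}$. For every user take the blocks $(lr^2,(l+1)r^2]$ with $(1-\varepsilon)m\le l<m$. Blocks belonging to different $n$ are disjoint. Let $\Gamma_b$ require the endpoint to be served by the cache at time $t$.

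Let $G$ be the number of distinct $r$-squares containing a starting point of one of these blocks. By (F1), at most $(1+\varepsilon)2\pi\kappa m$ of those squares are dense. By (F2), this value of $t$ contributes at least
$$\eta'\big(\mathbb EG-(1+\varepsilon)2\pi\kappa m\big)\tag{2}$$
to the sum in Lemma 1.

Condition on the initial locations and rescale space by $r$. The points $X_i(lr^2)/r$ form independent standard walks, which start in $B(0,1)$ when $t$ is large. Put
$$K=\frac{(1+2\varepsilon)(\kappa+1)}{1-\varepsilon}.$$
Since $K\geq1$ and $m\ge C_\varepsilon$, at least $(1-\varepsilon)2\pi Km$ unit squares lie in $B(0,\sqrt{2Km}-1)$.

On each such square, the density of a walk at each of the at least $\varepsilon m/2$ selected times is at least $e^{-K/(1-\varepsilon)}/(2\pi m)$. By Lemma 2, a given user visits the square with probability at least
$$p'=\frac{c_\varepsilon e^{-(1+5\varepsilon)\kappa}}{\ln2m}.$$
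Here we used $(1+2\varepsilon)/(1-\varepsilon)^2\le1+5\varepsilon$.

Suppose $Np'\ge\kappa$. Then some user visits the square with probability at least $1-e^{-\kappa}\ge\kappa/(\kappa+1)$. Hence $\mathbb EG\ge(1+2\varepsilon)2\pi\kappa m$, and (2) is at least $2\pi\varepsilon\eta'\kappa m$.

Since $N/\kappa=2\pi/k$, the condition $Np'\ge\kappa$ reads $\ln2m\le\Lambda$. Choose the largest power of 4 satisfying it. Then $m\ge e^\Lambda/8$, which is admissible when $\Lambda$ is large enough in terms of $\varepsilon$. Summing over $n\le\log_4T$ proves the claim. ∎

## Appendix D: Proof of Lemma 4

The *size* of a job is the number of tiles in its zone times $\lceil4P/j\rceil$. A level-$j$ zone has area at most $\pi(a+1)^2s_j$, and $\lceil4P/j\rceil\le5P/j$. Hence
$$\text{size of a level-}j\text{ job}\le\frac{Ca^2s_j}{jk}.\tag{3}$$
Each level-$j$ period contains at least $Ns_j/(2R)=ws_j/k$ turns of the tracker.

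Fix a user $i$ and a multiple $v$ of $s_J$ in $[t-s_J,4t]$. We treat all $\tau\in[v,v+s_J)$ together. For $J/2<j\le J$, put
$$u_j=(\lfloor v/s_j\rfloor-2)s_j,$$
and put $u_{J+1}=v+s_J$. For $j\le J$ we have $2s_j\le v-u_j\le3s_j-s_J$. This has three consequences:

- Each $(u_j,u_j+s_j]$ is a level-$j$ period, since $u_j\ge t-3s_j$.
- These periods are disjoint, occur in increasing order of $j$, and end before $v$.
- We have $u_{j+1}-u_j\le3s_j$.

**Step 1: Few levels are fast.** Define
$$\zeta_j=r_j^{-1}\max_{u_j\le s\le u_{j+1}}|X_i(s)-X_i(u_j)|,\qquad d_j=\sum_{l=j}^J2^{j-l}\zeta_l .$$
The $\zeta_j$ are independent, and Lévy's maximal inequality gives $\mathbb Ee^{\zeta_j}\le C$. Moreover,
$$|X_i(\tau)-X_i(u_j)|\le d_jr_j,\qquad \sum_jd_j\le2\sum_j\zeta_j .$$
Call level $j$ *fast* if $d_j>a/4$. If at least $J/8$ levels are fast, then $\sum_j\zeta_j>aJ/64$. This has probability at most $C^Je^{-aJ/64}$.

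**Step 2: Few levels are overloaded.** Consider the first $m$ users to become active, with ties broken by index. Let $G_j$ be the total size of the distinct jobs of levels at least $j$ that these users open during $[u_j,u_j+s_j)$, at or after their activation. The variable $G_j$ is determined by time $u_j+s_j$.

Fix one of these users and a level $l\ge j$. Apply the strong Markov property at the first multiple of $s_l$ that is no earlier than both $u_j$ and his activation. His later positions at multiples of $s_l$, divided by $r_l$, form a standard walk. By Lemma 2, he contributes on average at most $C4^{l-j}/(l-j+1)$ distinct level-$l$ jobs. Together with (3), this gives
$$\mathbb E[G_j\mid X^{u_j}]\le\frac{Ca^2ms_j}{k}\sum_{l\ge j}\frac1{l(l-j+1)}\le\frac{Ca^2ms_j}{k}\cdot\frac{\ln J}{J}.$$

Call level $j$ *overloaded* if $G_j>ws_j/k$. Given the past at time $u_j$, this has probability at most $Ca^2(m/w)(\ln J)/J$. For $J\ge J_0(m)$ and $C_a$ sufficiently large, that is at most $e^{-a}$.

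Condition successively along the disjoint periods and take a union bound over sets of levels. The probability that at least $J/8$ levels are overloaded is at most $2^Je^{-aJ/8}$.

**Step 3: The remaining levels fill the neighbourhood.** Assume $M_n\le m$, and let level $j$ be neither fast nor overloaded. We claim that the level-$j$ job opened by user $i$ at $u_j$ is finished by $u_j+s_j$.

Suppose not. Then it is open and unfinished throughout the period. By Rule 3, all turns of the tracker in this period go to unfinished jobs of levels at least $j$. Since periods are nested, these jobs were opened during $[u_j,u_j+s_j)$. Only an active user can open an unfinished job, so they are all counted in $G_j$, as is our job. No job receives more visits than its size, and ours receives fewer. Thus $G_j>ws_j/k$, a contradiction.

Because level $j$ is not fast, every point of $B(X_i(\tau),(a+1)r_J/2)$ is within
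$$r_j+\frac a4r_j+\frac{a+1}2r_j\le ar_j$$
of the centre of the job's square. Every tile meeting this disc is therefore in the job's zone. By time $u_j+s_j$, it is full or has received at least $4P/J$ visits from the job.

Outside the exceptional events of Steps 1 and 2, more than $J/4$ levels are neither fast nor overloaded. A tile that has received $P$ visits is full. Hence all these tiles are full before time $v$.

There are $N$ users and at most $4^{J+1}$ values of $v$. The probability in the lemma is thus at most
$$N4^{J+1}\big(C^Je^{-aJ/64}+2^Je^{-aJ/8}\big)\le Ne^{-aJ/100}$$
for $a\ge a_0$. ∎

## Appendix E: Proof of Proposition 3

### E.1 Describing a tracker

Let $J^*$ be the least even $J\in[4,D]$ that suffices, or $D$ if none does. If $M_n=0$, let $W_n$ be empty. Otherwise let $W_n$ list:

- the active users;
- the depth $J^*$;
- the level-$J^*$ squares of the active users at all multiples of $s_{J^*}$ in $[3t/4,4t]$.

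The tracker's plan depends only on the spiral and on the trajectories in this interval. This proves part 2.

Suppose $J$ suffices. A job of level $j>J$ is opened by a user $i$ at a time $u\ge t-4s_j\ge t-s_J$. The disc defining its zone lies in
$$B(X_i(u),(a+1)r_j)\subseteq B(X_i(u),(a+1)r_J/2).$$
The job is therefore already finished when it is opened. The same holds for all jobs opened by users who never become active.

Such openings affect neither the plan nor the notes. Since the grids are nested, all other openings are determined by $W_n$. By induction over turns, $W_n$ determines the tracker's plan and notes.

### E.2 The entropy bound

Write $M=M_n$, $\theta=\mathbb P(M\ge1)$ and $Z=\max_{i,\tau\le4t}|X_i(\tau)|/\sqrt t$. Doob's inequality gives $\|Z+\ln2N\|_q\le C_qN^{1/q}$.

Each active user contributes at most $4^{J^*+1}$ squares, and each square can be described with $C(J^*+Z)$ bits. On $\{M\ge1\}$, the variable $W_n$ therefore has a prefix code of length at most $CM5^{J^*}(Z+\ln2N)$.

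If $J^*=J+2$ with $J\ge4$, then $J$ does not suffice. Split according to $M=m$ and apply Lemma 4. Since $a\ge300q$,
$$\mathbb E[5^{qJ^*};M\ge1]\le\mathbb E[5^{q(J_0(M)+2)};M\geq1]+N^2\sum_{J\ge4}5^{q(J+2)}e^{-3qJ}\le C_qN^2\,\mathbb Ee^{\beta M}.$$
We may take $\beta\ge1$, so that $\mathbb EM^q\le C_q\mathbb Ee^{\beta M}$.

By Hölder's inequality, the expected code length is at most $C_q\theta^{1-3/q}N^{3/q}\mathbb Ee^{\beta M}$. The indicator of $\{M\ge1\}$ has entropy at most $C_q\theta^{1-3/q}$. This proves (1).

### E.3 Overrides

Let $\tau_0$ be the last slot in which some user's cell had not been planned in an earlier slot. If $D$ suffices for tracker $n$, no such slot lies in $(t,4t]$. For large $n$ we have $D\ge J_0(N)$. Since $a\ge1200$, Lemma 4 bounds the probability that $D$ does not suffice by $Ne^{-12D}=O(t^{-4})$. Hence
$$\mathbb P(\tau_0\ge s)=O(s^{-4}).\tag{4}$$

At the end of slot $\tau_0$, the backlog has at most $N\tau_0$ cells. Every later override removes one backlog cell and adds at most one. Every turn in a later repair slot removes one cell if the backlog is nonempty, and adds none. The backlog is therefore empty by
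$$\tau_1=(R+1)\tau_0 .$$
After that there are no overrides, and the queries follow the plan.

Let $V$ consist of $\tau_0$ and all users' cells up to time $\tau_1$. Together with the plan, it determines all actual queries. Encode $\tau_0$ in unary, and encode each cell by its displacement from that user's previous cell. By Cauchy–Schwarz and (4), the expected length is
$$O\Big(1+\sum_{i,s}\mathbb E\big[\mathbf 1_{\{\tau_1\ge s\}}(1+|\xi_i(s)|)\big]\Big)=O\Big(1+\sum_ss^{-2}\Big)<\infty .$$
This proves part 1. ∎

## Appendix F: Proofs of Theorems 1 and 2

Proposition 3 gives
$$L(T)\le H(Y^T)\le H(V)+(1+\log_4T)\sup_nH(W_n).\tag{5}$$

*Theorem 1.* The lower bound is Proposition 2(1). For the upper bound, let each user run the single-user scheme with $R=3$ and $q=4$, ignoring the others. For that scheme $w=k/6$ and $M_n\le1$. Apply (1) and (5), and add the entropies of the $N$ records. ∎

*Theorem 2.* We have $\kappa=(\gamma+o(1))\ln(1/k)$. If $\gamma>0$, we also have $N=k^{-1+o(1)}$.

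**Lower bounds.** For $\gamma\ge1$, Proposition 2(1) gives
$$\ln(1+\lambda_-)\ge k^{(1+4\varepsilon)\gamma-1+o(1)}.$$
For $\gamma<1$ and small $\varepsilon$, Proposition 2(2) applies with $\Lambda=k^{(1+5\varepsilon)\gamma-1+o(1)}\to\infty$. Since $\kappa\ge k/(2\pi)$, it gives $\ln(1+\lambda_-)\ge(1-o(1))\Lambda$. Let $\varepsilon\to0$ in both cases.

**Upper bounds.** The case $\gamma=0$ follows from Theorem 1. For $\gamma>0$, let all users run the scheme together, with fixed $R>6$ and $q\ge4$. Then $w=\pi\kappa/R$ has order $\ln N$. Hence $\beta$ in (1) stays bounded as $k\to0$.

By slot $\tau$, the spiral has planned at least $N(R-3)(\tau/R-1)$ cells. For $n\ge n_0$ and $\tau\in[3t/4,4t]$, these include all tiles meeting the disc of radius $\sqrt{2\kappa(1-4/R)\tau}$ about the origin.

The disc defining any job opened by user $i$ at time $\tau$ lies in $B(X_i(\tau),(a+1)\sqrt t)$. Also $|X_i(0)|\le\sqrt t$. Once $\kappa$ is large in terms of $a$ and $R$, user $i$ can therefore become active only if
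$$|X_i(\tau)-X_i(0)|^2\ge2\kappa(1-5/R)\tau\quad\text{for some }\tau\in[3t/4,4t].$$
These events are independent across users.

Cover $[3t/4,4t]$ by at most $CR$ intervals whose endpoints have ratio $1+1/R$, and apply Lévy's inequality on each. Each of the events has probability at most $p=CRe^{-(1-6/R)\kappa}$. Consequently
$$\mathbb P(M_n\ge1)\le Np=k^{(1-6/R)\gamma-1+o(1)},\qquad \mathbb Ee^{\beta M_n}\le\exp(e^\beta Np).\tag{6}$$

If $\gamma\le1$, then (1), (5) and (6) give
$$\ln(1+\lambda_+)=O(\ln N+Np)\le k^{(1-6/R)\gamma-1+o(1)}.$$
If $\gamma>1$, take $R$ so large that $Np\to0$. Then, for small $k$,
$$\lambda_+\le C_qN^{3/q}(Np)^{1-3/q}.$$
Letting $R$ and $q$ tend to infinity after $k\to0$ gives the exponent $\gamma-1$ in both cases. ∎

## Appendix G: Proof of Theorem 3

*Part 1.* Put $m=\lceil\tau/\sqrt{\ln\tau}\rceil$. Let $A$ be the $2Q$-neighbourhood of user $i$'s positions up to time $\tau-m$ and the other users' positions up to time $\tau$. By Lemma 2, its expected area is $O(\tau/\ln\tau)$. Given these positions, $X_i(\tau)$ has density at most $1/(2\pi m)$. Hence
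$$\mathbb P(X_i(\tau)\in A)=O\big((\ln\tau)^{-1/2}\big).$$

A hiding scheme has reach $Q$. If $X_i(\tau)\notin A$, user $i$ must therefore have queried during $(\tau-m,\tau]$.

Let the adversary guess his latest query up to time $\tau$, or the origin if there is none. When $X_i(\tau)\notin A$, the error is at most $Q+\max_{\tau-m<s\le\tau}|X_i(s)-X_i(\tau)|$. It is always at most $Q+2\max_{s\le\tau}|X_i(s)|$. Cauchy–Schwarz now gives
$$e_i(\tau)=O\big(\sqrt\tau\,(\ln\tau)^{-1/4}\big).$$

For the remaining parts, fix an integer $g\ge2$. Let $\mathcal G$ be generated by all positions except those of user $i$ at times in $(\lfloor\tau/g\rfloor,g\tau)$. Given $\mathcal G$, the point $X_i(\tau)$ is Gaussian with variance $s\ge\tau(g-1)/(g+1)$ per coordinate. By Proposition 3, all but at most $C\ln g$ of the variables $W_n$ are $\mathcal G$-measurable.

*Part 2.* Take $g=2$. The other users' records are $\mathcal G$-measurable. Given $\mathcal G$, user $i$'s record is a function of his $V$ and of boundedly many of his $W_n$. Thus $I(X_i(\tau);Y^\infty\mid\mathcal G)=O(1)$.

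For any estimator $\hat x$, the differential entropy of the error satisfies
$$h(X_i(\tau)-\hat x)\ge h(X_i(\tau)\mid Y^\infty,\mathcal G)\ge\ln\tau-O(1).$$
Every planar random vector $U$ has $h(U)\le2\ln\mathbb E|U|+C$. Hence $e_i(\tau)=\Omega(\sqrt\tau)$.

*Part 3.* Take $q=4$ and $R$ with $(1-6/R)\gamma>1$. Let $E$ be the event that $\tau_1\le\tau/g$ and that $M_n=0$ for each of the at most $C\ln g$ exceptional trackers. By (4) and (6),
$$\limsup_{\tau\to\infty}\mathbb P(E^c)\le CNp\ln g .$$

On $E$, the record coincides with a fixed $\mathcal G$-measurable record. That record is obtained by taking the exceptional $W_n$ empty, simulating the scheme up to time $\lfloor\tau/g\rfloor$, and following the plan afterwards. So on $E$, any estimator coincides with a $\mathcal G$-measurable point $\hat x'$.

Among discs of a given radius, the one centred at the mean has the largest Gaussian measure. Hence $|X_i(\tau)-\hat x'|$ stochastically dominates $\sqrt s\,|\xi|$, where $\xi$ is a standard planar Gaussian. Coupling the two and applying Cauchy–Schwarz gives
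$$e_i(\tau)\ge\sqrt s\,\Big(\sqrt{\pi/2}-\sqrt{2\,\mathbb P(E^c)}\Big).$$
Let $\tau\to\infty$, then $k\to0$, and finally $g\to\infty$. Since $Np\to0$ and $e_i\le e_i^0$, the claim follows. ∎

## Appendix H: Proofs of Corollary 1 and Proposition 4

*Corollary 1, upper bound.* The law of $F(x+\xi)$ depends only on $F(x)$. A user can therefore build an unfolded Gaussian walk causally, by sampling each step conditionally on his new folded location. He runs the single-user scheme with $R=q=4$ on this walk and applies $F$ to his queries. Since $F$ is 1-Lipschitz, he remains served.

By a time $T_0=\Theta(\ell^2)$, his spiral has planned every cell meeting the square. By (4), all these cells have been queried except with probability $O(\ell^{-8})$. If they have, he stops forever.

Otherwise he continues, querying the cell of his folded location if it is missing, and the first missing cell meeting the square if it is not. This ends after $O(\ell^2)$ slots and takes $O(\ell^2\ln\ell)$ bits to describe. By (5), the entropy of his whole record is $O(\ln\ell)$.

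*Corollary 1, lower bounds.* The record depends on the unfolded trajectories only through the folded ones. Both therefore have the same mutual information with it, and Lemma 1 applies.

Repeat Appendix C.1 for the large powers $t\le\ell$. Uniformly over these blocks, the true walk followed by the fresh steps stays inside the square with probability $1-o(1)$ as $\ell\to\infty$. Hence $\mathbb E(1-\varphi_b)\ge p/3-o(1)$, which gives $\Omega(\ln\ell)$.

Now fix a reach $\rho>0$. For large $\ell$, every location is a corner of a square of side $2\rho$ inside the domain. No disc of radius $\rho$ covers more than a fraction $\pi/4$ of this square. A folded step therefore misses any such disc with probability at least $c_\rho$. As in Proposition 1, each query contributes $c_\rho$ to the leakage. The reflected walk is almost surely dense, so at least $\ell^2/(\pi Q^2)$ queries are eventually made. ∎

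*Proposition 4.* For $d=1$, use intervals of length $2Q$ as cells and alternate spiral slots with repair slots. The planned interval grows linearly, so $\tau_0$ has an exponential tail. The plan is deterministic, and Appendix E.3 gives $H(Y^\infty)\le H(V)<\infty$.

For $d\ge3$, fix an integer $r$ and take user 1's first $m=\lfloor T/r^2\rfloor$ consecutive blocks of length $r^2$. Because $\sum_ll^{-d/2}<\infty$, the argument of Lemma 2 shows that their starting points occupy at least $c_dm$ cubes of side $r$ on average.

At most $C_dNTQ^d/r^d$ cubes are at least half served by the cache at time $T$. For a sufficiently large fixed $r$ and all large $T$, this is at most $c_dm/2$. From any other cube, a fresh block ends at an unserved point with probability bounded below in terms of $d$ alone. Lemma 1 gives $L(T)=\Omega(T)$. ∎
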